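# The Price of One-Step Matching in Model-based Policy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can be transferred to a new environment by choosing, at each state, the action whose next-state distribution is closest to that of the source. We determine how well any method of this kind can perform. Suppose some target policy reproduces the source trajectories over horizon $H$ with total variation error $\varepsilon$. The one-step rule of PADA (Song et al., 2020) can then have error $\Omega(\min\{1,\sqrt H\varepsilon\})$. We prove that the best error of a controller with a $k$-step view of the dynamics and $M$ memory states is
$$\varepsilon\cdot\min\left\{(H/k)^{1/4},\ \varepsilon^{-1/(3M+1)}\right\},$$
up to a factor $O(\log(1/\varepsilon))$ in either direction. For long horizons and fixed $M$ the bounds match up to constants: the optimal error is $\varepsilon^{3/4}$ without memory, $\varepsilon^{6/7}$ with one bit, and $\varepsilon^{3M/(3M+1)}$ in general. The lower bound uses two actions and four states per step, and holds even when the local dynamics are known exactly. The controller attaining these exponents solves only convex one-step problems, and can be run with a model learned by data aggregation.

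## 1. Introduction

A policy trained in one environment often fails when the dynamics change, and training it again is expensive. One-step matching is a cheaper remedy. The agent asks where the source policy would have moved from the current state, and takes the target action that best reproduces this move. It needs neither rewards nor long model rollouts. Song et al. (2020) gave a theory for this approach with Policy Adaptation with Data Aggregation (PADA). Their bound on the trajectory error has two terms. The first vanishes as the target model is learned. The second is $H$ times the average mismatch of the best one-step action, and it remains however much data is collected.

This second term has two causes. The target may be unable to reproduce the source under any policy. It may also happen that a good policy exists and the one-step rule misses it. The existing bound does not separate the two, so it does not say what could be gained from a different matching criterion, a longer lookahead, or memory.

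In this paper we quantify all three. We compare with the best target policy, and prove a lower bound for every controller that consults the dynamics only locally. We then construct controllers that meet the bound. The table gives the worst-case error of one-step rules when the best policy has error at most $\varepsilon$ and $H\ge\varepsilon^{-2}$.

| One-step rule | Worst-case error |
|---|---|
| Closest action in total variation (PADA) | $\Theta(1)$ |
| Closest action in Hellinger distance or KL divergence | $\Omega(\varepsilon^{1/2})$ |
| Best rule without memory | $\Theta(\varepsilon^{3/4})$ |
| Best rule with one bit | $\Theta(\varepsilon^{6/7})$ |
| Best rule with $M$ memory states, $M$ fixed | $\Theta(\varepsilon^{3M/(3M+1)})$ |
| Best rule with any amount of memory | $\Theta(\varepsilon\log(1/\varepsilon))$ |

The underlying difficulty is that some one-step errors accumulate linearly and others accumulate like a random walk. Which kind is preferable depends on how often the choice recurs, and a single transition does not reveal this. Lookahead helps only by replacing $H$ with $H/k$. A coarse record of past mismatch helps much more: about $\log_2\log(1/\varepsilon)$ bits reach the last row of the table, and this many are necessary.

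Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the controllers and the main theorem. Section 5 treats learned models, and Section 6 examines the existing one-step rules. The appendices contain the remaining proofs.

## 2. Related Work

**Policy Adaptation.** One-step action correction appears in the inverse dynamics method of Christiano et al. (2016) and in grounded action transformation (Hanna & Stone, 2017). Song et al. (2020) combine it with data aggregation (Ross et al., 2011), and their guarantee is the closest to ours. It is stated in terms of one-step mismatch. We know of no earlier result that determines the loss of such rules relative to the best target policy.

**Imitation Learning.** Sun et al. (2019) and Kidambi et al. (2021) study the sample cost of imitation from observations, using discriminators or planning. Foster et al. (2024) give horizon-independent guarantees for well-specified behavior cloning. Under misspecification, Rohatgi et al. (2025) prove that next-token objectives lose a factor $\Omega(H)$ in squared Hellinger distance. Their barrier concerns fitting a policy from a restricted class. Ours concerns what a controller knows when it acts, and involves neither a policy class nor sampling error.

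**Total Variation over Many Steps.** Kontorovich (2024) shows that coordinate distances determine the distance between two $H$-fold products only up to a factor $\sqrt H$. The two actions in our main construction are versions of the two products in his example. Constant-factor formulas for product measures are given by Smirnov (2026) and Avital et al. (2026). Functionals that are quadratic near zero and linear far away are classical for independent sums (Klass, 1980), and Kabanov et al. (1986) bound the distance between dependent processes by predictable quantities. Lemmas 1 and 2 below combine these ideas. Proposition 3 adapts the double-or-nothing martingale, the standard example showing that the weak-type square function inequality of Burkholder (1966) has no strong $L^1$ form.

**Decisions with Finite Memory.** Randomized finite-memory rules go back to Hellman & Cover (1970). Our register is a weighted form of the approximate counter of Morris (1978); see Nelson & Yu (2022) for optimal counting bounds. Our lower bound uses the familiar pigeonhole argument for comparing two numbers by one-way communication. Our contribution is the resulting tradeoff between memory, lookahead and adaptation error.

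## 3. Preliminaries

The state space $\mathcal S$ and target action space $\mathcal A$ are finite, and $A=|\mathcal A|$. A trajectory is $(s_0,\dots,s_H)$, and step $h$ produces $s_h$ from $s_{h-1}$. Source and target share an initial distribution. The source policy and source dynamics together define kernels $q_h(\cdot|s)$ and a trajectory law $Q$. The target has kernels $f_h(\cdot|s,a)$. Including $h$ in the state makes both stationary.

We write $\|p-q\|=\frac12\sum_y|p(y)-q(y)|$, $u\wedge v=\min\{u,v\}$ and $[n]=\{1,\dots,n\}$. A target policy $\pi$ may be randomized and history dependent. It induces a state-trajectory law $P_\pi$, and we set
$$\mathrm{err}(\pi)=\|P_\pi-Q\|,\qquad \mathrm{OPT}=\min_\pi \mathrm{err}(\pi).$$

Given the past states, the next state under any policy has a law in
$$\mathcal P_h(s_{h-1})=\operatorname{conv}\{f_h(\cdot|s_{h-1},a):a\in\mathcal A\}.$$
Conversely, every choice of such a law at each state history defines a policy. In particular, the minimum above is attained.

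## 4. Policy Adaptation with Local Control

### 4.1 Basic Definitions

Let $1\le k\le H$ and $M\ge1$. A **$(k,M)$-local controller** has a register with values in $[M]$, initially equal to $1$. At step $h$ it observes only:

- the time $h$ and the register;
- the states $s_{h'}$ with $h-k\le h'<h$;
- the exact kernels $q_{h'}$ and $f_{h'}$ with $|h'-h|<k$.

It then uses fresh randomness to choose an action and a new register value. Its computation is unrestricted, and it may depend on $H,k,M,\varepsilon,\mathcal S$ and $\mathcal A$. Like the oracle in PADA, it is not given rewards or the initial distribution.

PADA with a perfect model is $(1,1)$-local, as is every variant that replaces total variation with another one-step criterion. Model predictive control that matches the next $k$ source transitions is $(k,1)$-local. We study
$$W(H,k,M,\varepsilon)=\inf_{(k,M)\text{-local }\pi}\ \ \sup_{\text{instances with }\mathrm{OPT}\le\varepsilon}\mathrm{err}(\pi).$$

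### 4.2 Algorithm

For $\lambda>0$, with the convention $0/0=0$, define
$$D_\lambda(p,q)=\sum_y\frac{(p(y)-q(y))^2}{\lambda^2q(y)+\lambda|p(y)-q(y)|}.$$
This divergence is convex in $p$. It charges relative errors below $\lambda$ quadratically and larger ones linearly. At step $h$, let
$$\psi_h(\lambda)=\min_{p\in\mathcal P_h(s_{h-1})}D_\lambda\big(p,q_h(\cdot|s_{h-1})\big).$$
Our first controller uses its register to raise $\lambda$ as unavoidable mismatch accumulates.

> **Algorithm 1: One-Step Matching with a Scale Register**
>
> **Require:** $M\ge1$ and $\varepsilon\in(0,1/2]$.
>
> Set $R=\varepsilon^{-1/(3M+1)}$, $x_i=\varepsilon R^{3i}$ for $0\le i\le M$, $\lambda_i=x_i/R$, and $z_0=1$.
>
> **For** $h=1,\dots,H$:
> 1. Draw $U_h$ uniformly from $(0,1)$.
> 2. Set $z_h=\max\big(\{z_{h-1}\}\cup\{i+1:\ 1\le i<M,\ U_h\le\psi_h(x_i)\}\big)$.
> 3. Play an action distribution attaining $\psi_h(\lambda_{z_h})$.

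Each step solves at most $M$ convex problems at the current state. For $M=1$, the controller simply minimizes $D_{\sqrt\varepsilon}$.

Our second controller uses no memory and does not need $\varepsilon$. For $k=1$ it chooses $p\in\mathcal P_h(s_{h-1})$ to minimize
$$\nu(p)=\inf\{\lambda>0:\ D_\lambda(p,q_h(\cdot|s_{h-1}))\le H^{-1/2}\}.\tag{1}$$
For $k>1$ it applies the same rule to blocks of $k$ steps, with $H$ replaced by the number of blocks. All ties are broken by a fixed rule.

### 4.3 Analysis

**Theorem 1 (Main Theorem).** *For all $1\le k\le H$, $M\ge1$ and $0<\varepsilon\le1/2$,*
$$W(H,k,M,\varepsilon)\ \ge\ \frac{\varepsilon}{34M}\min\left\{(H/k)^{1/4},\ \varepsilon^{-1/(3M+1)}\right\},$$
$$W(H,k,M,\varepsilon)\ \le\ 400\,\varepsilon\min\left\{(H/k)^{1/4}\ln\frac e\varepsilon,\ M\varepsilon^{-1/(3M+1)}\right\}.$$
*The lower bound holds on instances with four states and two actions in which a deterministic Markov policy has error at most $\varepsilon$.*

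The proofs are in Appendices A and B. The lower bound repeats one elementary choice, which we call an **$(\eta,\kappa)$-decision**. The source draws a uniform sign, and the target has two actions:

- *Tilt* draws the sign $\pm$ with probability $(1\pm\eta)/2$.
- *Leak* moves to an absorbing failure state $\bot$ with probability $\kappa$, and otherwise draws a uniform sign.

One tilt has KL divergence at most $\eta^2$ from the source. By Pinsker's inequality, $m$ tilts cause error at most $\sqrt m\,\eta$. In contrast, $m$ leaks cause error $1-(1-\kappa)^m$.

Take $\eta\approx R\kappa$. Leaking is better by a factor of order $R$ if the decision occurs once, and tilting is better by the same factor if it occurs $R^4$ times. In the latter case the good policy has error about $R^3\kappa$. We can therefore place a new decision at a scale $R^3$ times larger and repeat the construction. A controller that handles $M$ such scales needs $M+1$ register values. They all fit when $\varepsilon R^{3M+1}\le1$, which explains the exponent.

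**Corollary 2 (Long Horizons).** *Suppose $H/k\ge1/\varepsilon$, and let $\varepsilon\to0$.*

1. *For fixed $M$, we have $W=\Theta(\varepsilon^{3M/(3M+1)})$.*
2. *We have $\inf_MW=\Theta(\varepsilon\log(1/\varepsilon))$. To attain this order, $(1+o(1))\log_2\log(1/\varepsilon)$ bits of memory are necessary and sufficient.*

The second part uses the following bound, proved in Appendix A.2.

**Proposition 3.** *If $0<\varepsilon\le1/2$ and $H/k\ge3\log_2(1/\varepsilon)$, then $W\ge\frac\varepsilon8\lfloor\log_2(1/\varepsilon)\rfloor$ for every $M$.*

*Proof of Corollary 2.* Part 1 is immediate from Theorem 1. Let $L=\ln(1/\varepsilon)$. Taking $M=\lceil L\rceil$ gives $W=O(\varepsilon L)$, which matches Proposition 3. Conversely, $W=O(\varepsilon L)$ implies $e^{L/(3M+1)}=O(ML)$, and hence $M=\Omega(L/\ln L)$. ∎

**Remark.** We always have $W\ge\varepsilon$, because the target may fail with probability $\varepsilon$ under every action. Also, $W$ is nonincreasing in $M$. These two facts cover $M>\ln(1/\varepsilon)$, so Theorem 1 gives the formula in the abstract for all parameters.

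**Remark.** Each lower bound is witnessed by a $[0,1]$-valued function of the state at one time step. It is therefore also a lower bound on the loss of return for a state-based reward. The best matching policy loses at most $\varepsilon$ for every such reward.

**Remark.** Algorithm 1 and rule (1) may minimize over pure actions instead of mixtures. The same proofs then give the same bounds relative to the best deterministic policy.

## 5. Implementation with a Learned Model

Algorithm 1 can replace the one-step oracle in the data aggregation loop of Song et al. Assume that $q$ is known and that $f$ belongs to a finite class $\mathcal F$ with $|\mathcal F|\ge2$. We use the standard Bayesian mixture as the online model learner.

> **Algorithm 2: Data Aggregation with a Scale Register**
>
> **For** $e=1,\dots,T$:
> 1. Let $\hat f^e$ be the posterior mean of $f$ given the stored transitions, under a uniform prior on $\mathcal F$.
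> 2. Let $\pi_e$ be Algorithm 1 run with $\hat f^e$.
> 3. Draw $h$ uniformly from $[H]$ and run $\pi_e$ for $h-1$ steps in the target.
> 4. Take a uniform action and store the transition.
>
> **Output** $\hat\pi$, drawn uniformly from $\pi_1,\dots,\pi_T$.

**Theorem 4.** *There is a universal constant $C$ such that, on every instance,*
$$\mathbb E\,\mathrm{err}(\hat\pi)\le CM\varepsilon^{-1/(3M+1)}\left(\mathrm{OPT}+\varepsilon+\sqrt{AH\ln|\mathcal F|/T}\right).$$
*In particular, for $T\ge2$, the choices $\varepsilon=1/T$ and $M=\lceil\ln T\rceil$ give*
$$\mathbb E\,\mathrm{err}(\hat\pi)\le O(\log T)\left(\mathrm{OPT}+\sqrt{AH\ln|\mathcal F|/T}\right).$$

The proof is in Appendix C. The approximation term is now within a logarithm of the best possible error, although the agent looks only one step ahead and does not know $\mathrm{OPT}$. We do not claim that the statistical term is optimal.

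## 6. Comparison with Existing One-Step Rules

**Proposition 5.** *Let $0<\varepsilon\le1/2$. On some instance with $\mathrm{OPT}\le\varepsilon$, choosing the closest action in total variation has error at least $1-e^{-\sqrt H\varepsilon/3}$. On another, choosing the closest action in Hellinger distance, or in either direction of KL divergence, has error $\sqrt\varepsilon/2$.*

*Proof.* For the first claim, make every step an $(\eta,\eta/3)$-decision with $\eta=\varepsilon/\sqrt H$. Always tilting has error at most $\varepsilon$. Tilt is at distance $\eta/2$ from the source and leak is at distance $\eta/3$. The rule always leaks, and it fails with probability $1-(1-\eta/3)^H$.

For the second claim, use a single $(\sqrt\varepsilon,\varepsilon)$-decision, with identity transitions at all other steps. Leaking has error $\varepsilon$. The squared Hellinger distance $\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ and both KL divergences are at least $\varepsilon$ for leak and less than $\varepsilon$ for tilt. Each rule tilts, and has error $\sqrt\varepsilon/2$. ∎

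Thus rule (1) improves the factor $\sqrt H$ to $H^{1/4}$ up to a logarithm. Theorem 1 shows that no memoryless one-step criterion improves this exponent.

## 7. Conclusion

We determined the exponents that govern local policy adaptation, as functions of the horizon, the lookahead and the memory. They are attained by explicit controllers, and the one-step controller remains valid with a learned model.

Two gaps remain in Theorem 1: a factor of order $M^2$ when $M$ grows, and a logarithm when the horizon is the limiting resource. Our hard instances also let actions change the shape of the noise. They do not cover the Gaussian models with a common covariance used in the practical version of PADA.

## A. Detailed Analysis of the Hard Instances

### A.1 Finite Memory (Lower Bound in Theorem 1)

If $H<2k$, the claim follows from $W\ge\varepsilon$. Otherwise set
$$m=\left\lfloor\min\{H/(2k),\ \varepsilon^{-4/(3M+1)}\}\right\rfloor,\qquad R=m^{1/4},\qquad x_l=\varepsilon R^{3l}\quad(0\le l\le M).$$
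These values of $R$ and $x_l$ are used only in this subsection. They satisfy $R\ge1$, $Rx_M\le1$, and
$$R\ge2^{-1/2}\min\{(H/k)^{1/4},\ \varepsilon^{-1/(3M+1)}\}.\tag{2}$$

**The instances.** There are two *live* states $+,-$ and two absorbing states $\bot,\circ$. The initial state is $+$ with probability $w$, and $\circ$ otherwise. At each step $h_t=2kt$, for $t\in[m]$, a live state faces a decision. At every other step, source and target send both live states to $+$.

A decision of *level* $l\in[M]$ has parameters
$$\eta_l=Rx_{l-1},\qquad\kappa_l=x_{l-1}/2.$$
Level $0$ has $\eta_0=\kappa_0=0$. For $l\ge1$ we have $\sqrt m\,\eta_l=x_l\le 1$ and $m\kappa_l=Rx_l/2\le1/2$. Hence, under any policy, the process is live before each decision with probability at least $w/2$.

We use two families of instances.

- $I_i$, for $i\in[M]$. All decisions have level $i$, and $w=\varepsilon/x_i$. Always tilting has error at most $wx_i=\varepsilon$.
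- $I_{t,i,l}$, for $t\in[m]$ and $0\le i<l\le M$. Decisions before $t$ have level $i$, decision $t$ has level $l$, and later decisions have level $0$. Here $w=\varepsilon/(2x_{l-1})$. Tilting before $t$ and leaking at $t$ has error at most $w(x_i+\kappa_l)\le\varepsilon$.

Fix a $(k,M)$-local controller, and let $\Delta$ be its largest error on these instances.

**What the controller knows.** Suppose the first $t-1$ decisions have level $i$, and condition on being live before decision $t$. Let $\mu_{t,i}$ be the law of the register after step $h_t-k$. The controller has not yet seen the kernel at $h_t$ or any later kernel. So $\mu_{t,i}$ does not depend on the remaining levels, and it does not depend on $w$.

During steps $h_t-k+1,\dots,h_t$, every state shown to the controller is $+$, and the only decision kernel shown is the one at $h_t$. If the register after step $h_t-k$ is $z$ and decision $t$ has level $l$, the probability of tilting is therefore a number $\tau_{t,l}(z)$ that does not depend on the other levels. The conditional probability of tilting is
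$$\alpha_{t,i,l}=\sum_z\mu_{t,i}(z)\tau_{t,l}(z).$$

**What small error requires.** The source never visits $\bot$. On $I_i$ this gives
$$\Delta\ge\Pr(s_H=\bot)\ge\frac{w\kappa_i}2\sum_{t=1}^m(1-\alpha_{t,i,i})=\frac{R\varepsilon}{4m}\sum_{t=1}^m(1-\alpha_{t,i,i}).\tag{3}$$
The source gives equal probability to the two signs at step $h_t$. On $I_{t,i,l}$ this gives
$$\Delta\ge\frac{\Pr(s_{h_t}=+)-\Pr(s_{h_t}=-)}2\ge\frac{w\eta_l}4\alpha_{t,i,l}=\frac{R\varepsilon}8\alpha_{t,i,l}.\tag{4}$$

**A missing level.** Fix $t$. Label each register value $z$ by the largest $l\in[M]$ with $\tau_{t,l}(z)\ge1/2$, or by $0$ if there is none. There are $M$ register values and $M+1$ labels, so some label $i=i(t)$ is unused.

If the label of $z$ is below $i$, then $\tau_{t,i}(z)<1/2$. If it is above $i$, then $\tau_{t,l}(z)\ge1/2$ for some $l>i$. Thus every $z$ satisfies
$$\mathbf 1\{i\ge1\}(1-\tau_{t,i}(z))+\sum_{l>i}\tau_{t,l}(z)\ge\frac12,$$
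where the first term is omitted for $i=0$. Average over $z\sim\mu_{t,i}$ and add nonnegative terms to obtain
$$\sum_{j=1}^M(1-\alpha_{t,j,j})+\sum_{l>i(t)}\alpha_{t,i(t),l}\ge\frac12.\tag{5}$$
Now average over $t$ and apply (3) and (4). This gives $12M\Delta/(R\varepsilon)\ge1/2$. The claim follows from (2) and $24\sqrt2<34$. ∎

**Remark.** Tuning the criterion to the instance does not avoid this obstruction. Enlarge the second sum in (5) to all pairs $i<l$. The same calculation gives a fixed distribution over instances on which every controller has average error at least $R\varepsilon/(24M^2)$. Form a single instance from disjoint copies, with the initial state selecting a copy from this distribution. It has $\mathrm{OPT}\le\varepsilon$. It is hard for every controller that reads only its current copy and ignores the name of that copy.

### A.2 Unrestricted Memory (Proof of Proposition 3)

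Let $J=\lfloor\log_2(1/\varepsilon)\rfloor$, $\delta_j=2^{j-1}\varepsilon$, and $\eta_j=\delta_j/(1-\delta_j)\le1$ for $j\in[J]$. The live states are pairs $y\in\{\pm1\}^2$, and the absorbing states are $\bot,\oplus,\ominus$. An instance is indexed by $c\in\{1,2\}^J$.

The process starts in a fixed live state. At step $1$, the target moves to $\bot$ with probability $\varepsilon$ and the source stays put. Stage $j$ starts at $h_j=2+(j-1)(k+1)$ and acts on live states as follows.

- At step $h_j$, the source draws $y$ uniformly. Target action $a\in\{1,2\}$ draws $y$ with probability $(1+\eta_jy_a)/4$.
- At step $h_j+k$, both environments inspect $y_{c_j}$. If it is $+1$, they move to $\oplus$ or $\ominus$ according to the sign of the other coordinate. Otherwise the state stays live.

All other transitions are identities. The stages fit because $1+J(k+1)\le3kJ\le H$.

Consider the policy that plays $c_j$ in stage $j$. On paths entering that stage, its likelihood ratio with respect to $Q$ is $1-\delta_j$. Indeed, the ratio becomes $(1-\delta_j)(1-\eta_j)=1-2\delta_j$ on paths that continue, and $(1-\delta_j)(1+\eta_j)=1$ on paths that exit. So the only path with more probability than under $Q$ is the failure path, and the error is exactly $\varepsilon$.

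Now fix a local controller and draw $c$ uniformly. Every policy reaches stage $j$ with probability at least
$$(1-\varepsilon)\prod_{i<j}\frac{1-\eta_i}2=2^{1-j}(1-\delta_j).$$
The index $c_j$ is independent of the history up to and including the action at $h_j$, because the kernel at $h_j+k$ is not yet visible. With probability $1/2$, the controller therefore biases the other coordinate. In that case, conditionally on reaching stage $j$, the probability of exiting there to $\oplus$ exceeds that of exiting to $\ominus$ by $\eta_j/2$. In the remaining case the two are equal. Hence
$$\mathbb E_c\big[\Pr(s_H=\oplus)-\Pr(s_H=\ominus)\big]\ge\sum_{j=1}^J2^{1-j}(1-\delta_j)\frac{\eta_j}4=\frac{J\varepsilon}4.$$
This difference is zero under $Q$, so the error is at least $J\varepsilon/8$ for some $c$. ∎

## B. Detailed Analysis of the Controllers (Upper Bound in Theorem 1)

### B.1 From Transitions to Trajectories

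In this subsection, $P$ and $Q$ are any two processes on finite alphabets with the same initial law. Their kernels $p_h$ and $q_h$ are defined at every history and may depend on all of it.

For $c\ge1$, the definition of $D_\lambda$ gives
$$c^{-2}D_\lambda\le D_{c\lambda}\le c^{-1}D_\lambda.\tag{6}$$
Along a path, and for a set $I$ of steps, define
$$N_I=\inf\Big\{\lambda>0:\sum_{h\in I}D_\lambda(p_h,q_h)\le1\Big\},\qquad N=N_{[H]}.$$
By (6), $N_{I\cup I'}\le N_I+N_{I'}$ for disjoint $I,I'$, and
$$\sum_{h\in I}D_\lambda(p_h,q_h)=G\quad\Longrightarrow\quad N_I\le\lambda\max\{\sqrt G,G\}.\tag{7}$$

For two distributions $p,q$, let $g=(p-q)/(\lambda q+|p-q|)$ and $D=D_\lambda(p,q)$. Termwise calculation gives
$$|g|\le1,\qquad \mathbb E_pg-\mathbb E_qg=\lambda D,\qquad\mathbb E_qg^2\le D,\qquad\sum_y|p-q-\lambda qg|(y)=\lambda D.\tag{8}$$

**Lemma 1.** $\|P-Q\|\le8\,\mathbb E_Q[1\wedge N]$.

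*Proof.* We first show that
$$N\le\lambda\text{ on every path}\quad\Longrightarrow\quad\|P-Q\|\le2\lambda.\tag{9}$$
We may assume $\lambda\le1/2$. At each history put $r=q\,(1+\lambda(g-\mathbb E_qg))$, which is a probability distribution. The last identity in (8) implies $|\mathbb E_qg|\le D$, and hence $\|p-r\|\le\lambda D$. Also $\mathrm{KL}(r\|q)\le\chi^2(r\|q)\le\lambda^2D$.

Let $P'$ be the process with kernels $r$. Stepwise coupling gives $\|P-P'\|\le\lambda$. The chain rule and Pinsker's inequality give $\|P'-Q\|\le\lambda$. This proves (9).

In general, $N_{[h]}$ is nondecreasing in $h$ and is determined before step $h$. For $j\ge0$, let $P^{(j)}$ use $p_h$ when $N_{[h]}>2^{-j}$, and $q_h$ otherwise. There are finitely many histories, so $P^{(j)}=P$ for large $j$. Moreover, $\|P^{(0)}-Q\|\le Q(N>1)$.

The processes $P^{(j+1)}$ and $P^{(j)}$ both follow $Q$ until the first step with $N_{[h]}>2^{-j-1}$. Their kernels differ only when $2^{-j-1}<N_{[h]}\le2^{-j}$, where they are $p_h$ and $q_h$ respectively. On every path, the sum of $D_{2^{-j}}$ over these steps is at most $1$. Applying (9) conditionally on the history before that first step gives
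$$\|P^{(j+1)}-P^{(j)}\|\le2^{1-j}Q(N>2^{-j-1}).$$
Sum over $j$ and use $\mathbf 1\{N>1\}+\sum_{j\ge0}2^{1-j}\mathbf 1\{N>2^{-j-1}\}\le8(1\wedge N)$. ∎

The next lemma is a converse at each fixed scale.

**Lemma 2.** *For $0<\lambda\le1$,*
$$\mathbb E_Q\Big[1\wedge\sum_hD_\lambda(p_h,q_h)\Big]\le\frac{14\|P-Q\|}\lambda.$$

*Proof.* Write $D_h=D_\lambda(p_h,q_h)$ and $B_h=1\wedge\sum_{i\le h}D_i$. Choose $\omega_h\in[0,1]$ with $\omega_hD_h=B_h-B_{h-1}$. These quantities are determined before step $h$. With $g_h$ as in (8), put
$$S_h=\sum_{i\le h}\omega_i\big(g_i(s_i)-\mathbb E_{q_i}g_i\big).$$
Let $\sigma$ be the first $h$ with $|S_h|>1$, or $H$ if there is none. Then $|S_\sigma|\le3$. Optional stopping and (8) give
$$\mathbb E_QS_\sigma=0,\qquad\mathbb E_QS_\sigma^2\le\mathbb E_QB_\sigma,\qquad\mathbb E_PS_\sigma=\lambda\,\mathbb E_PB_\sigma.$$
Thus $\lambda\,\mathbb E_PB_\sigma\le6\|P-Q\|$. Since $B_\sigma\in[0,1]$, it follows that $\mathbb E_QB_\sigma\le7\|P-Q\|/\lambda$. Finally,
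$$\mathbb E_QB_H\le\mathbb E_QB_\sigma+Q(|S_\sigma|>1)\le2\,\mathbb E_QB_\sigma.\qquad∎$$

### B.2 The Scale Register

**Lemma 3.** *Algorithm 1 has error at most $224MR\max\{\mathrm{OPT},\varepsilon\}$. This also holds when the target kernels depend on the whole state history.*

*Proof.* Let $\bar\varepsilon=\max\{\mathrm{OPT},\varepsilon\}$ and $\Psi(\lambda)=\sum_h\psi_h(\lambda)$. The kernels of an optimal policy are feasible in the definition of $\psi_h$. Lemma 2 therefore gives
$$\mathbb E_Q[1\wedge\Psi(\lambda)]\le14\bar\varepsilon/\lambda\qquad(0<\lambda\le1).\tag{10}$$

Given $U=(U_h)$, the register is a function of the past states. Apply Lemma 1 for each $U$ and use convexity of total variation. The error is at most $8\,\mathbb E[1\wedge N]$, where the path has law $Q$ and is independent of $U$.

Put $G_i=\sum_{h:z_h=i}\psi_h(\lambda_i)$. Subadditivity and (7) yield
$$1\wedge N\le\sum_{i=1}^M\Big(\lambda_i\sqrt{1\wedge G_i}+(1\wedge\lambda_iG_i)\Big).\tag{11}$$
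We show that each of the two terms has expectation at most $14R\bar\varepsilon$.

*The first term.* Value $i\ge2$ is used only if $U_h\le\psi_h(x_{i-1})$ for some $h$. By a union bound given the path, followed by (10), this has probability at most $14\bar\varepsilon/x_{i-1}$. The same bound is trivial for $i=1$, since $x_0=\varepsilon$. We have $G_i\le\Psi(\lambda_i)$, and $G_i=0$ if $i$ is unused. Cauchy–Schwarz and $\lambda_i=R^2x_{i-1}$ give
$$\lambda_i\,\mathbb E\sqrt{1\wedge G_i}\le\lambda_i\sqrt{\frac{14\bar\varepsilon}{x_{i-1}}\cdot\frac{14\bar\varepsilon}{\lambda_i}}=14R\bar\varepsilon.$$

*The second term.* By (6), $\psi_h(\lambda_i)\le R^2\psi_h(x_i)$. Hence
$$\lambda_iG_i\le Rx_i\sum_{h:z_h=i}\psi_h(x_i).$$
Suppose $i<M$. Fix the path and write $v_h=1\wedge\psi_h(x_i)$. The event $z_h=i$ requires $U_j>\psi_j(x_i)$ for all $j\le h$. In particular, it is impossible if $\psi_h(x_i)\ge1$. Therefore
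$$\mathbb E_U\sum_{h:z_h=i}\psi_h(x_i)\le\sum_hv_h\prod_{j<h}(1-v_j)=1-\prod_h(1-v_h)\le1\wedge\Psi(x_i).$$
Now (10) gives $\mathbb E[\lambda_iG_i]\le14R\bar\varepsilon$.

For $i=M$ we have $Rx_M=1$. Thus $1\wedge\lambda_MG_M\le1\wedge\Psi(x_M)$, whose expectation is at most $14\bar\varepsilon/x_M=14R\bar\varepsilon$.

Substituting into (11) bounds the error by $8\cdot28MR\bar\varepsilon$. ∎

### B.3 The Memoryless Controller

**Lemma 4.** *If $\mathrm{OPT}\le\varepsilon$, the block version of rule (1) is $(k,1)$-local and has error at most $336\lceil H/k\rceil^{1/4}\varepsilon\ln(e/\varepsilon)$.*

*Proof.* Split the horizon into $n=\lceil H/k\rceil$ blocks of at most $k$ steps, and regard the states of each block as one symbol. From the state preceding a block, the achievable block laws form a compact set. The controller chooses a minimizer of $\nu$ in this set, with threshold $1/b$ where $b=\sqrt n$. A minimizer exists because $\nu$ has closed sublevel sets.

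At every step of the block, the controller sees the preceding state, the states of the block so far, and all kernels of the block. It can therefore recompute the same minimizer and follow a policy that realizes it. No register is needed.

For $p\ne q$ we have $D_{\nu(p)}(p,q)=1/b$. So (6) gives, for all $p$ and with $u=\nu(p)/\lambda$,
$$\min\{u,u^2\}/b\le D_\lambda(p,q)\le\max\{u,u^2\}/b.\tag{12}$$

Fix a path. Let $p_j$ and $p_j^*$ be the block kernels of the controller and of an optimal policy, with corresponding quantities $N$ and $N^*$. Then $\nu(p_j)\le\nu(p_j^*)$. Take $x>N^*$ and put $u_j=\nu(p_j^*)/x$. By (12), $\sum_j\min\{u_j,u_j^2\}\le b$. Separating the terms above and below $1$ gives
$$\sum_ju_j\le b+\sqrt{nb}\le2b^{3/2},\qquad\sum_ju_j^2\le b^2+b\le2b^2.$$
At $\lambda=3\sqrt b\,x$, the upper bound in (12) yields
$$\sum_jD_\lambda(p_j,q_j)\le\frac1b\left(\frac{2b^{3/2}}{3\sqrt b}+\frac{2b^2}{9b}\right)<1.$$
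Hence $N\le3n^{1/4}N^*$ on every path.

By Lemma 2, $Q(N^*>\lambda)\le14\varepsilon/\lambda$ for $\lambda\le1$. Integrating gives
$$\mathbb E_Q[1\wedge N^*]\le\varepsilon+\int_\varepsilon^1\frac{14\varepsilon}\lambda\,d\lambda\le14\varepsilon\ln(e/\varepsilon).$$
Lemma 1 completes the proof. ∎

The upper bound in Theorem 1 follows by using the better of the two controllers, since $336\cdot2^{1/4}<400$.

## C. Extension to a Learned Model (Proof of Theorem 4)

**A fixed estimate.** Fix a model $\hat f$. Let $P$ be the law in the true target of Algorithm 1 run with $\hat f$, and let $\Delta=\|P-Q\|$. Define
$$Z_h^2=2\sum_{j\le h}\max_a\mathrm{KL}\big(f_j(\cdot|s_{j-1},a)\,\|\,\hat f_j(\cdot|s_{j-1},a)\big),\qquad Z=Z_H,\qquad\gamma=\mathbb E_PZ.$$
Put $K=224MR$ and $\theta=1/(16K)$. For the analysis, let $\tilde f$ be the history-dependent model that equals $\hat f$ at steps with $Z_h\le\theta$, and equals $f$ at all other steps.

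For $\lambda\le1$ we have
$$\lambda^2D_\lambda(p,q)\le\sum_y\frac{(p(y)-q(y))^2}{\max\{p(y),q(y)\}}\le2\,\mathrm{KL}(q\|p).$$
The second inequality is Taylor's theorem for $u\ln u$. Let $\pi$ be any policy whose action distribution is a function of the past states. Write $P_\pi$ and $\tilde P_\pi$ for its laws under $f$ and $\tilde f$. Convexity of KL shows that $N\le Z\wedge\theta$ for the pair $(\tilde P_\pi,P_\pi)$. Lemma 1 then gives
$$\|\tilde P_\pi-P_\pi\|\le8\,\mathbb E_{P_\pi}[Z\wedge\theta].\tag{13}$$
By conditioning on $U$, this also holds for our register controllers.

Apply (13) to an optimal policy $\pi^*$. Since $\|P_{\pi^*}-P\|\le\mathrm{OPT}+\Delta$, the optimal error under $\tilde f$ satisfies
$$\widetilde{\mathrm{OPT}}\le\mathrm{OPT}+8\gamma+8\theta(\mathrm{OPT}+\Delta).$$
Let $\tilde\pi$ be Algorithm 1 run with $\tilde f$. Lemma 3 gives $\|\tilde P_{\tilde\pi}-Q\|\le K(\widetilde{\mathrm{OPT}}+\varepsilon)$.

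In the true target, $\tilde\pi$ and the actual controller can be coupled to agree until the first step with $Z_h>\theta$. Hence $\|P-P_{\tilde\pi}\|\le P(Z>\theta)\le\gamma/\theta$, and $Z\wedge\theta$ has the same law under both. By (13), $\|P_{\tilde\pi}-\tilde P_{\tilde\pi}\|\le8\gamma$. The triangle inequality now yields
$$\Delta\le16K\gamma+8\gamma+K(\mathrm{OPT}+\varepsilon+8\gamma)+\tfrac12(\mathrm{OPT}+\Delta).$$
Rearranging and using $K\ge224$,
$$\Delta\le49K(\mathrm{OPT}+\varepsilon+\gamma).\tag{14}$$

**Accuracy of the learned models.** The product of the posterior predictive probabilities of the stored transitions is their average likelihood over $\mathcal F$. This is at least $1/|\mathcal F|$ times their likelihood under $f$. Taking logarithms and expectations gives
$$\sum_{e=1}^T\mathbb E\,\mathbb E_{P_{\pi_e}}\Big[\frac1{AH}\sum_{h,a}\mathrm{KL}\big(f_h(\cdot|s_{h-1},a)\,\|\,\hat f^e_h(\cdot|s_{h-1},a)\big)\Big]\le\ln|\mathcal F|.$$
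Let $\gamma_e$ be the value of $\gamma$ for $\hat f^e$. Bounding the maximum over actions by the sum and applying Jensen's inequality,
$$\frac1T\sum_{e=1}^T\mathbb E\gamma_e\le\sqrt{2AH\ln|\mathcal F|/T}.$$
Averaging (14) over $e$ proves the first claim. The second follows because $R\le e^{1/3}$ when $\varepsilon=1/T$ and $M=\lceil\ln T\rceil$. ∎
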